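# Voronoi truncation hurts winner-takes-all density estimators on high-dimensional Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

A Winner-takes-all learner becomes a density estimator when a kernel is placed on each of its $K$ hypotheses. Letzelter et al. (2024) recommend truncating each kernel to its Voronoi cell (Voronoi-WTA) rather than leaving it whole (Kernel-WTA). We compare the two designs uniformly in the output dimension $d$, assuming globally optimal hypotheses and exact scores.

For the standard Gaussian target, the least excess log-loss of Voronoi-WTA over all isotropic kernels is
$$\tfrac12\log\big(1+dK^{-2/d}(1-K^{-2/d})\big),$$
up to a universal additive constant, for all $d$ and $K$. When this quantity diverges, the estimate becomes asymptotically singular to the target. On the same hypotheses and scores, Kernel-WTA with an explicit bandwidth has an excess log-loss bounded by a universal constant. The lower bound extends to every strongly log-concave target of condition number $L$ when $K\ge(C_0L)^{d/2}$, with $C_0$ universal and an additive constant depending on $L$.

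## 1 Introduction

When an input is compatible with many outputs, a predictor has to describe a distribution. Winner-takes-all (WTA) training does so with $K$ competing hypotheses (Guzman-Rivera et al., 2012; Lee et al., 2016). Under the squared loss, its optimum is an optimal quantizer of the conditional distribution (Rupprecht et al., 2017).

Letzelter et al. (2024) turn this quantizer into a density in two ways. Kernel-WTA is a mixture of kernels centered at the hypotheses. Voronoi-WTA restricts each kernel to its cell and renormalizes it, so that every cell receives the right mass. They prove that Voronoi-WTA converges weakly for any bandwidth, when the dimension is fixed and $K\to\infty$. Their experiments, with outputs of dimension one or two, show that it is less sensitive to the bandwidth.

Could a good choice of kernel make Voronoi-WTA accurate uniformly in the dimension, or at least competitive with Kernel-WTA? We show that no isotropic kernel achieves either goal, even for a single Gaussian.

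Our contributions, all for globally optimal hypotheses, are the following:

1. We prove an excess log-loss of at least $\frac12\log(dK^{-2/d})-C_L$ for every strongly log-concave target of condition number $L$, provided $K\ge(C_0L)^{d/2}$. The bound allows a different isotropic kernel in each cell, chosen with knowledge of the target.
2. For the standard Gaussian, we determine the best loss of Voronoi-WTA within a universal additive constant, for all $d$ and $K$. It is zero at $K=1$, rises to $\frac12\log d+O(1)$, and becomes bounded again only when $K^{2/d}$ is of order $d$.
3. For the same target, we prove that Kernel-WTA has bounded loss for all $d$ and $K$. The squared bandwidth is simply the WTA training loss per coordinate.

## 2 Background

### 2.1 Winner-takes-all training

We fix the input $x$ and omit it. Let $Y\in\mathbb R^d$ have conditional density $\rho$. Hypotheses $z_1,\dots,z_K$ define open convex cells
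$$\mathcal Y_k=\{y:|y-z_k|<|y-z_j|\text{ for all }j\neq k\}.$$
We keep the optimality assumption of Letzelter et al. (2024).

**Assumption 2.1 (Optimality).** The hypotheses globally minimize
$$D=\tfrac1d\,\mathbb E\min_k|Y-z_k|^2,$$
and the scores are $p_k=\mathbb P(Y\in\mathcal Y_k)$.

Our results hold for every such minimizer. We consider the following targets.

**Assumption 2.2 (Conditioning).** The target is $\rho=e^{-U}$, where $U\in C^2(\mathbb R^d)$ and $I\preceq\nabla^2U\preceq LI$.

The lower bound $I$ only fixes the unit of length. The standard Gaussian density, denoted $\phi$, has $L=1$.

### 2.2 Density estimators

For an isotropic kernel $K_h$ of bandwidth $h$, the two estimators are
$$q^{\rm K}_h(y)=\sum_kp_kK_h(z_k,y),\qquad q^{\rm V}_h(y)=\sum_kp_k\frac{K_h(z_k,y)\,\mathbf 1_{\mathcal Y_k}(y)}{\int_{\mathcal Y_k}K_h(z_k,y')\,dy'}.$$
Our upper bounds use the Gaussian kernel $K_h(z,\cdot)=\mathcal N(z,h^2I)$. Our lower bounds cover a larger class.

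**Definition (Cell-radial density).** A probability density $q$ is *cell-radial* if $q(y)=f_k(|y-z_k|)$ on $\mathcal Y_k$, for some Borel functions $f_1,\dots,f_K$.

Voronoi-WTA is cell-radial for every isotropic kernel, every bandwidth and every choice of scores.

We measure accuracy by $\mathrm{KL}(\rho\|q)$, the excess negative log-likelihood of $q$ over the true density. We also use the total variation distance $\mathrm{TV}(\rho,q)=1-\int\min(\rho,q)$.

## 3 Limitations of truncated kernels

We first give an informal picture, which the proofs do not rely on. Restrict a high-dimensional standard Gaussian to the half-space $\{y_1>t\}$, with $t$ large. Its mass lies within a distance of order $1/t$ from the boundary. An isotropic Gaussian kernel needs $h\approx1$ to fit the other coordinates, so it spreads its mass to a depth of order one. The cell receives the right total mass, but most of it is misplaced.

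This failure requires a cell that is much deeper than the layer holding its mass. A thin slab would not have the problem, and the shapes of optimal cells in high dimension are not known in general. The main geometric step of this paper derives the required depth from optimality alone.

## 4 Theoretical properties

We state the results here and prove them in Appendix B. The constants $C,C_0$ are universal, and $C_L$ depends only on $L$. We write
$$\delta=K^{-2/d},\qquad T=d\,\delta(1-\delta).$$

### 4.1 A lower bound independent of the kernel

**Proposition 4.1.** Under Assumptions 2.1 and 2.2, suppose that $K\ge(C_0L)^{d/2}$. Then every cell-radial density $q$ satisfies
$$\mathrm{KL}(\rho\|q)\ge\tfrac12\log(d\delta)-C_L,\qquad \mathrm{TV}(\rho,q)\ge1-C_L(d\delta)^{-1/4}.$$

*Proof sketch.* We compare the optimal hypotheses with a randomly perturbed copy and with a rescaled copy. This shows that a typical sample stays in its cell under a small dilation about the mean. By convexity, the cell then contains an arc that starts at the sample and keeps a constant distance to the hypothesis. Along this arc $q$ is constant, while $\log\rho$ falls by an amount of order $\sqrt{d\delta}$. Hence $q$ must share its mass among about $\sqrt{d\delta}$ disjoint layers.

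### 4.2 The loss of Voronoi-WTA on a Gaussian

**Proposition 4.2.** Let $\rho=\phi$. Under Assumption 2.1, for all $d,K\ge1$,
$$\tfrac12\log(1+T)-C\;\le\inf_{q\text{ cell-radial}}\mathrm{KL}(\phi\|q)\;\le\;\inf_{h>0}\mathrm{KL}(\phi\|q_h^{\rm V})\;\le\;\tfrac12\log(1+T)+C.$$
Moreover, $\mathrm{TV}(\phi,q)\ge1-C(1+T)^{-1/4}$ for every cell-radial $q$.

Thus the coefficient $\frac12$ in Proposition 4.1 is sharp. On this target, designing a separate isotropic kernel for each cell gains at most a constant over a Gaussian kernel with one shared bandwidth.

### 4.3 Bounded loss without truncation

**Proposition 4.3.** Let $\rho=\phi$ and $h=\sqrt D$. Under Assumption 2.1, for all $d,K\ge1$,
$$\mathrm{KL}(\phi\|q_h^{\rm K})\le C.$$

*Proof sketch.* Keeping only the winning kernel gives the bound $\frac12\log(1+d(1-D))+C$. We show that this loss comes, up to a constant, from the concentration of one scalar likelihood ratio. We then run the Ornstein–Uhlenbeck process for a short random time. This preserves $\phi$, changes the kernels by a bounded amount on average, and removes that concentration.

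The two propositions give the following excess log-losses as $d\to\infty$.

| Number of hypotheses | Best Voronoi-WTA | Kernel-WTA, $h^2=D$ |
|---|---|---|
| $K=1$ | $0$ | $0$ |
| $K\to\infty$ and $\log K=O(d)$ | $\frac12\log\log K+O(1)$ | $O(1)$ |
| $K=2^d$ | $\frac12\log d+O(1)$ | $O(1)$ |
| $K=\lceil d^{\alpha d/2}\rceil$, fixed $0<\alpha\le1$ | $\frac{1-\alpha}2\log d+O(1)$ | $O(1)$ |

### 4.4 Compact output spaces

Letzelter et al. (2024) assume a compact output space and a positive Lipschitz density. The separation also occurs under these assumptions. Here cells are intersected with the output space.

**Proposition 4.4.** For all $d,K$ there is $R_0$ with the following property. Let $R\ge R_0$, and let $\rho$ be $\phi$ conditioned on $[-R,R]^d$. Under Assumption 2.1, $\mathrm{KL}(\rho\|q^{\rm K}_{\sqrt D})\le C$, while $\mathrm{KL}(\rho\|q)\ge\frac12\log(1+T)-C$ for every cell-radial density $q$ on the cube.

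## 5 Related work

**Voronoi density estimators.** Polianskii et al. (2022) introduced truncated kernels on the cells of independent samples, and Marchetti et al. (2023) gave a continuous variant. Letzelter et al. (2024) carried the construction over to optimal hypotheses. The consistency theorems in these works keep the dimension fixed.

**WTA and Gaussian mixtures.** Lücke and Forster (2019) derive $k$-means from a variational bound on the mixture likelihood that keeps only the winning component. Wu et al. (2026) study the mismatch between WTA training and mixture inference in forecasting. Proposition 4.3 improves on the winner-only bound by accounting for the losing components.

**Lossy source coding.** Optimal block codes exceed the rate-distortion limit by $O(\log d)$ nats at fixed rate. See Wyner (1968) for Gaussian sources and Zhang et al. (1997) for finite alphabets. Our auxiliary Proposition B.4 is a version of this classical estimate that is uniform in $K$. It uses the gain–shape construction of Sakrison (1968). Combined with the winner-only bound, such estimates give an $O(\log d)$ loss for both estimators.

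Schieler and Cuff (2013) and Kostina and Verdú (2015) show that good codes approximate the backward test channel up to a divergence $o(d)$. The former also show that the joint laws need not be close in total variation. Soft-covering theorems (Han and Verdú, 1993) concern randomly drawn codebooks. We know of no earlier dimension-free bound for the mixture built on an arbitrary optimal codebook, and of no earlier form of our lower bounds.

**Geometry of optimal cells.** The comparison between deleting and inserting a hypothesis in Proposition B.3 follows the idea of the micro–macro inequalities of Graf et al. (2012). The disjoint-images argument in Proposition B.5 is the one behind Poincaré's recurrence theorem.

## 6 Limitations

We assume exact global optimization and do not study finite samples. Our constants are large, so the results do not rank the estimators in dimension one or two. The lower bounds do not cover anisotropic or off-center kernels. The upper bounds concern only Gaussian targets and their restrictions to large cubes. Proposition 4.3 gives a bounded loss, not a vanishing one.

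## 7 Conclusion

Truncation gives each cell the right mass, but it can prevent isotropic kernels from placing that mass correctly. With optimal hypotheses and a standard Gaussian target, the best truncated estimator loses $\frac12\log(1+T)+O(1)$ nats, while the untruncated one loses $O(1)$. The fixed-dimension consistency of Voronoi-WTA therefore cannot be strengthened to a log-loss guarantee that is uniform in the dimension.

---

## Organization of the Appendix

Appendix A fixes the notation. Appendix B.1 states the published results that we use. Appendix B.2 studies optimal cells, and Appendix B.3 proves the propositions of Section 4.

## A Notations

Assumptions 2.1 and 2.2 hold throughout, except in Appendix B.3.4. We translate so that $\mathbb EY=0$. Constants may change from line to line.

Let $J$ be the index of the hypothesis nearest to $Y$. When $K\ge2$, let $J'$ be the index of the second nearest. Ties have probability zero. We set
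$$z=z_J,\qquad u=Y-z,\qquad M=|Y-z_{J'}|^2-|u|^2,$$
and also view these as functions of the point $y$. Finally,
$$v=\mathbb E|z|^2,\qquad \tau=\sqrt{vD},\qquad \sigma=\sqrt{1+v},\qquad \kappa=1-D.$$
The letters $G$ and $\xi$ denote standard Gaussian vectors, independent of everything else.

## B Theoretical results

### B.1 Theoretical setup

**(F1) Optimal quantizers** (Graf and Luschgy, 2000, §4). For a density with finite second moment, optimal hypotheses exist. They are distinct, and satisfy $p_k>0$ and $\mathbb E[u\mid J]=0$. If $\rho_n\to\rho$ in the Wasserstein distance $W_2$, any sequence of optimal $K$-tuples for $\rho_n$ has a subsequence converging to an optimal $K$-tuple for $\rho$.

**(F2) Pierce's lemma** (ibid., §6). If $X\in\mathbb R^n$ and $\mathbb E|X-\mathbb EX|^3\le b$, then the optimal $m$-point mean squared error of $X$ is at most $C(n,b)\,m^{-2/n}$ for all $m\ge1$.

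**(F3) Contraction theorem** (Caffarelli, 2000; Chewi and Pooladian, 2023). Let $e^{-U_1},e^{-U_2}$ be probability densities with $\nabla^2U_1\preceq aI$ and $\nabla^2U_2\succeq bI$, where $a,b>0$. Then a $\sqrt{a/b}$-Lipschitz map sends the first to the second.

In particular, $\rho$ inherits the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. It also inherits the bound $\mathbb P(f-\mathbb Ef\ge t)\le e^{-t^2/2}$ for 1-Lipschitz $f$.

**(F4) Spherical Poincaré inequality.** For the uniform measure on the unit sphere of $\mathbb R^d$, $\operatorname{Var}f\le\mathbb E|\nabla f|^2/(d-1)$.

**(F5) Esseen's inequality** (Esseen, 1966). A real random variable $X$ gives every interval of length one a probability of at most $C\int_{-1}^1|\mathbb Ee^{itX}|\,dt$.

**(F6) Donsker–Varadhan inequality.** $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f$ for every $\mu$-integrable $f$.

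Integration by parts gives $\mathbb E\langle Y,\nabla U\rangle=d$ and $\mathbb E|\nabla U|^2=\mathbb E\Delta U\le Ld$. With Cauchy–Schwarz, (F1) and (F3), we obtain
$$d/L\le\mathbb E|Y|^2=v+dD\le d,\qquad\text{hence}\qquad \tau^2\le\min(v,dD)\le d.\tag{1}$$
For $\rho=\phi$, we have $v=d\kappa$.

We also need an anti-concentration bound. Let $X=a|G|^2+\langle b,G\rangle$ with $|a|\le\frac12$, and put $\Sigma^2=2a^2d+|b|^2$. Since $\log(1+x)\ge x/(1+x)$, for $|t|\le1$ we have
$$|\mathbb Ee^{itX}|=(1+4a^2t^2)^{-d/4}\exp\Big(-\frac{t^2|b|^2}{2(1+4a^2t^2)}\Big)\le e^{-t^2\Sigma^2/4}.$$
By (F5),
$$\sup_x\mathbb P(x\le X\le x+1)\le C/\Sigma.\tag{2}$$

### B.2 Geometrical properties

#### B.2.1 Concentration

**Proposition B.1.** We have
$$\mathbb E\big(|u|-\sqrt{dD}\big)^2\le2,\qquad \tfrac14\operatorname{Var}(|z|^2)+\mathbb E\langle z,u\rangle^2\le v.$$
In particular, $|z|^2$ and $\langle z,Y\rangle$ both have mean $v$ and variance at most $4v$.

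*Proof.* The function $|u|$ is 1-Lipschitz, so
$$\mathbb E\big(|u|-\sqrt{dD}\big)^2=2\sqrt{dD}\big(\sqrt{dD}-\mathbb E|u|\big)\le2\operatorname{Var}|u|\le2.$$
The function
$$\max_k\big(\langle y,z_k\rangle-\tfrac12|z_k|^2\big)=\tfrac12|z|^2+\langle z,u\rangle$$
has gradient $z$, so its variance is at most $v$. Its two terms are uncorrelated by (F1). The last claim follows from $\langle z,Y\rangle=|z|^2+\langle z,u\rangle$. ∎

#### B.2.2 Optimal cells extend outward

**Proposition B.2.** For $K\ge2$ and $\eta>0$,
$$\mathbb P\Big((1+\eta)Y\notin\mathcal Y_J,\ |u|\ge\tfrac12\sqrt{dD}\Big)\le130\,\eta\sqrt{v/D}.$$

*Proof.* For any other hypotheses $z_1',\dots,z_K'$, (F1) gives $\mathbb E|Y-z_J'|^2=dD+\mathbb E|z_J'-z_J|^2$. Optimality therefore implies
$$\mathbb E\Big[|Y-z_J'|^2-\min_j|Y-z_j'|^2\Big]\le\mathbb E|z_J'-z_J|^2.\tag{3}$$
The bracket is nonnegative. We apply (3) twice, with $r=\frac12\sqrt{dD}$ and $m=2\eta\tau$.

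First take $z_j'=z_j+(m/r)\epsilon_jG$, where the $\epsilon_j$ are independent uniform signs. The bracket is at least
$$-M-\frac{2m}r\epsilon_J\langle u,G\rangle+\frac{2m}r\epsilon_{J'}\langle Y-z_{J'},G\rangle.$$
Fix $Y$ with $M\le m$ and $|u|\ge r$. With probability at least $\frac14$, we have $|\langle u,G\rangle|\ge|u|$. Given $G$, both signed terms are nonnegative with probability at least $\frac14$. When both events occur, the bracket is at least $m$. Averaging (3) over $G$ and the signs gives
$$\mathbb P(M\le m,\ |u|\ge r)\le16dm/r^2=128\,\eta\sqrt{v/D}.$$

Next take $z_j'=z_j/(1+2\eta)$, and define
$$\Delta_j(\theta)=|(1+\theta)Y-z_J|^2-|(1+\theta)Y-z_j|^2.$$
Multiplying (3) by $(1+2\eta)^2$ gives $\mathbb E\max_j\Delta_j(2\eta)\le4\eta^2v$. This maximum is nonnegative, so it exceeds $m$ with probability at most $2\eta\sqrt{v/D}$.

Each $\Delta_j$ is affine in $\theta$. If $M>m\ge\max_j\Delta_j(2\eta)$, then $\Delta_j(\eta)\le(m-M)/2<0$ for every $j\ne J$. This means that $(1+\eta)Y\in\mathcal Y_J$. ∎

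#### B.2.3 The target along the direction of the hypothesis

**Proposition B.3.** Suppose that $D\le1/(16L)$, or that $\rho=\phi$. If $\tau$ exceeds a constant depending only on $L$, then
$$\mathbb E|\langle z,u\rangle|\le13\tau,\qquad \mathbb P\big(\langle z,\nabla U(Y)\rangle<v/4\big)\le C_L/\tau^2.$$

*Proof.* If $\rho=\phi$ and $D>1/16$, both claims follow from Proposition B.1, since $\sqrt v\le4\tau$ and $\nabla U(Y)=Y$. We may therefore assume $D\le1/(16L)$. By (1), $d$ is large and $dD\ge1$.

*The second claim.* The functions $|u|$ and $|\nabla U|$ are respectively 1-Lipschitz and $L$-Lipschitz. Their means are at most $\frac14\sqrt{d/L}$ and $\sqrt{Ld}$. By (F3), the event
$$B=\Big\{|u|>\tfrac13\sqrt{d/L}\Big\}\cup\Big\{|\nabla U|>\tfrac32\sqrt{Ld}\Big\}$$
has probability at most $2e^{-d/(288L)}$. Outside $B$, we have $|\langle u,\nabla U\rangle|\le d/2$.

The variable $\langle Y,\nabla U\rangle$ has mean $d$ and variance at most $\mathbb E|\nabla U+(\nabla^2U)Y|^2\le4L^2d$. So, with probability at least $1-C_L/d$,
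$$\langle z,\nabla U\rangle=\langle Y,\nabla U\rangle-\langle u,\nabla U\rangle\ge d/4\ge v/4.$$

*The mean of $M$.* The vector field $Mu$ is piecewise polynomial. It is continuous, because $M$ vanishes on cell boundaries. With $w=z_{J'}-z_J$, we have $M=|w|^2-2\langle u,w\rangle$ and $|w|^2\le4|u|^2+2M$. Hence, almost everywhere,
$$\operatorname{div}(Mu)=(d+1)M-|w|^2\ge(d-1)M-4|u|^2.$$
Integrating by parts against $\rho$ gives
$$(d-1)\mathbb EM\le4dD+\tfrac d2\,\mathbb EM+\mathbb E\big[M|u||\nabla U|\mathbf 1_B\big].$$
The distance $|Y-z_{J'}|$ is 1-Lipschitz and has second moment $dD+\mathbb EM$. By (F3), $\|M\|_4\le C(d+\mathbb EM)$. Likewise, $\|u\|_4\le C\sqrt d$ and $\|\nabla U\|_4\le CL\sqrt d$.

By Hölder's inequality, the last expectation is at most $CLd\,(d+\mathbb EM)\,\mathbb P(B)^{1/4}$. For large $d$, this is at most $1+\mathbb EM$. Thus $(d/2-2)\mathbb EM\le5dD$, and $\mathbb EM\le20D$.

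*The first claim.* Write $z_k=|z_k|e_k$ with $|e_k|=1$. By (F1),
$$t_k:=\mathbb E[\langle u,e_k\rangle_+\mid J=k]=\tfrac12\mathbb E[|\langle u,e_k\rangle|\mid J=k].$$
Move another hypothesis $z_j$ to $z_k+t_ke_k$. The loss on $\mathcal Y_j$ rises by at most $\mathbb E[M\mathbf 1_{J=j}]$. The loss on $\mathcal Y_k$ falls by at least
$$p_k\,\mathbb E\big[(2t_k\langle u,e_k\rangle-t_k^2)_+\mid J=k\big]\ge p_kt_k^2,$$
and the loss does not rise elsewhere. Using optimality and averaging over $j\ne k$, we get $p_kt_k^2\le\mathbb EM/(K-1)$. By Cauchy–Schwarz,
$$\mathbb E|\langle z,u\rangle|=2\sum_kp_k|z_k|t_k\le2\sqrt{2v\,\mathbb EM}\le13\tau.\qquad∎$$

#### B.2.4 Quantization risk of the Gaussian

For $\rho=\phi$, let $g_k$ be the density of $\mathcal N(z_k,DI)$, and define
$$W_k(y)=\log\frac{\phi(y)}{p_kg_k(y)}=\log\frac1{p_k}+\frac d2\log D+\frac{|y-z_k|^2}{2D}-\frac{|y|^2}2.\tag{4}$$
Put $W=W_J(Y)$ and $A=\log K+\frac d2\log D=\frac d2\log(D/\delta)$.

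**Proposition B.4.** For $\rho=\phi$ and all $d,K$,
$$0\le\mathbb EW\le A\le\log\sigma+C.$$
Moreover, $\delta\le D\le C\delta$, and the ratio $(1+\tau^2)/(1+T)$ lies between two positive universal constants.

*Proof.* The quantity $\mathbb EW$ is the average of the divergences $\mathrm{KL}(\phi(\cdot\mid\mathcal Y_k)\|g_k)$, so it is nonnegative. By (4), it equals $\sum_kp_k\log(1/p_k)+\frac d2\log D\le A$. In particular, $D\ge\delta$.

Let $\sigma_0^2=1+d(1-\delta)$. We first show that
$$A\le\log\sigma_0+C.\tag{5}$$
This is trivial for $K=1$ and follows from (F2) for $d\le2$. Otherwise, set
$$n=d-1,\qquad m=\lfloor K^{1/d}\rfloor,\qquad N=\lfloor K/(2m)\rfloor\ge1.$$
Write $Y=R\omega$, where $R=|Y|$ is independent of the uniform direction $\omega$.

Draw independent uniform directions $\omega_1,\dots,\omega_N$, and put $c(\omega)=\max_j|\langle\omega,\omega_j\rangle|$. Then $1-c^2$ is the minimum of $N$ independent $\mathrm{Beta}(\frac n2,\frac12)$ variables. Their distribution function $F$ is convex, and $\mathbb EF(1-c^2)=1/(N+1)\le2\delta^{n/2}$. By Jensen's inequality, we can fix the directions so that $s=\mathbb E_\omega(1-c^2)$ satisfies $F(s)\le2\delta^{n/2}$.

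Let $X\sim\mathrm{Beta}(\frac n2,1)$, whose mean is $n/(n+2)$. Jensen's inequality and the bound $\mathrm B(\frac n2,\frac12)\le C/\sqrt n$ give
$$F(s)=\frac{2s^{n/2}}{n\,\mathrm B(\frac n2,\frac12)}\,\mathbb E(1-sX)^{-1/2}\ge\frac{s^{n/2}}{C\sqrt{2+n(1-s)}}.$$
Treating $s\le\delta$ and $s>\delta$ separately, we obtain $s\le\delta(C\sigma_0)^{2/n}$.

By (F2) and (F3), $R$ has an $m$-point quantization $\hat R$ with $\mathbb E(R-\hat R)^2\le C/m^2\le4C\delta$. Let $\bar c=\mathbb Ec$. Use the hypotheses $\pm\bar c\,r\,\omega_j$, where $r$ ranges over the values of $\hat R$. There are at most $K$ of them, so
$$dD\le\mathbb E\big[R^2-2R\hat R\,\bar c\,c+\bar c^2\hat R^2\big]=d(1-\bar c^2)+\bar c^2\,\mathbb E(R-\hat R)^2.$$
On the sphere, $|\nabla c|^2=1-c^2$ almost everywhere. Hence (F4) gives $1-\bar c^2=s+\operatorname{Var}c\le(1+1/n)s$. It follows that
$$D\le\delta\,(C\sigma_0)^{2/n}(1+C/d).$$
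This proves (5), because $\log\sigma_0\le Cn$.

Since $\sigma_0^2\le1+d$, (5) gives $D\le C\delta$. It also gives
$$0\le\sigma_0^2-\sigma^2=d(D-\delta)\le2A\le2\log\sigma_0+C.$$
As $\sigma\ge1$, we deduce $\sigma\le\sigma_0\le C\sigma$, and so $A\le\log\sigma+C$. Finally, $1+\tau^2$ and $1+T$ are within a factor two of $\max(1,D\sigma^2)$ and $\max(1,\delta\sigma_0^2)$, respectively. ∎

### B.3 Distribution estimation

#### B.3.1 Lower bounds for cell-radial densities

**Proposition B.5.** Suppose that $K\ge2$, and that $D\le1/(16L)$ or $\rho=\phi$. Let $q$ be cell-radial, and put $\Lambda=\rho/q$. Then
$$\mathbb P(\Lambda(Y)\le x)\le C_L\sqrt{x/\tau}\qquad\text{for all }x\ge1.$$
Consequently, $\mathrm{KL}(\rho\|q)\ge\log\tau-C_L$ and $\mathrm{TV}(\rho,q)\ge1-C_L\tau^{-1/2}$.

*Proof.* After enlarging $C_L$, we may assume that $x\le\tau$, that $\tau\ge(216L)^2$, and that Proposition B.3 applies. Put
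$$\varepsilon=\sqrt{x/\tau},\qquad t_*=\varepsilon\tau/v.$$
Then $\varepsilon\le1$, $\varepsilon\tau\ge216L$ and $t_*\le\frac14$.

*A typical set.* Let $\mathcal G$ be the set of points $y$ such that $y$ and $(1+4t_*)y$ lie in the same cell, and
$$|u|\ge\tfrac12\sqrt{dD},\quad |z|^2\le2v,\quad |\nabla U|\le2\sqrt{Ld},\quad \langle z,\nabla U\rangle\ge\tfrac v4,\quad |\langle z,u\rangle|\le\tfrac\tau\varepsilon.$$
Propositions B.1–B.3, together with (F3) and (1), give
$$\mathbb P(Y\notin\mathcal G)\le C_L(\varepsilon+\tau^{-2})\le C_L\varepsilon.$$

*A flow on spheres.* For each $k$, let $\Phi^k_t$ be the flow on $\mathbb R^d\setminus\{z_k\}$ defined, for $y_t=z_k+u_t$, by
$$\dot u_t=z_k-\alpha_tu_t,\qquad \alpha_t=\langle z_k,u_t\rangle/|u_t|^2.$$
It preserves $|u_t|$ and has speed at most $|z_k|$. Its divergence is $-(d-1)\alpha_t$.

Fix $y\in\mathcal G\cap\mathcal Y_k$ and $0\le t\le t_*$. Then $|y_t-y|\le t_*\sqrt{2v}\le2$, and
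$$|\langle z,u_t\rangle|\le\frac\tau\varepsilon+2vt_*\le\frac{3\tau}\varepsilon,\qquad t_*|\alpha_t|\le\frac{12}d.\tag{6}$$
We verify three properties.

(a) *The Jacobian of $\Phi^k_t$ at $y$ is at least $e^{-12}$.* This follows from (6) and the formula for the divergence.

(b) *The point $y_t$ stays in $\mathcal Y_k$.* Solving the linear equation for $u_t$ shows that it is a positive multiple of $u+s_tz$, where
$$s_t=\int_0^t\exp\Big(\int_0^{t'}\alpha\Big)dt'\in[0,2t_*].$$
Put $\theta=s_t/(1-s_t)\in[0,4t_*]$. By convexity, the point
$$(1+\theta)y=z+(1+\theta)(u+s_tz)$$
belongs to $\mathcal Y_k$. Its distance to $z$ is $|u+\theta y|$. This is at least $|u|$, because
$$\langle u,y\rangle=|u|^2+\langle z,u\rangle\ge\tau^2/4-\tau/\varepsilon\ge0.$$
So $y_t$ lies on the segment from $z$ to $(1+\theta)y$, which is contained in $\mathcal Y_k$. In particular, $q(y_t)=q(y)$.

(c) *The potential increases at rate at least $v/8$.* We have $|\nabla U(y_t)-\nabla U(y)|\le2L$, and therefore $|\nabla U(y_t)|\le4L\sqrt d$. By (6),
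$$\frac d{dt}U(y_t)\ge\frac v4-2L\sqrt{2v}-\frac{|\langle z,u_t\rangle|}{|u|}\,4L\sqrt d\ge\frac v4-\frac{27L\sqrt v}\varepsilon\ge\frac v8.$$
The last step uses $\varepsilon\sqrt v\ge\varepsilon\tau\ge216L$.

*Disjoint images.* For $a>0$, let $E_a=\mathcal G\cap\{a/e<\Lambda\le a\}$. Move the part of $E_a$ in each cell by the flow of that cell, for the times $8i/v$ with $0\le i\le\lfloor\varepsilon\tau/8\rfloor$.

These images are pairwise disjoint. Indeed, by (b), an intersection would give points $y,y'\in E_a\cap\mathcal Y_k$ with $y'=\Phi^k_t(y)$ and $8/v\le t\le t_*$. By (b) and (c), we would have $\Lambda(y')\le\Lambda(y)/e\le a/e$, a contradiction.

By (a) and (b), each image has $q$-mass at least $e^{-12}\int_{E_a}q$. There are at least $\varepsilon\tau/8$ images, so
$$\mathbb P(Y\in E_a)\le a\int_{E_a}q\le\frac{8e^{12}a}{\varepsilon\tau}.$$
Summing over $a=xe^{-j}$, $j\ge0$, yields
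$$\mathbb P(\Lambda\le x)\le C_L\varepsilon+\frac{Cx}{\varepsilon\tau}\le C_L\sqrt{x/\tau}.$$

*Consequences.* For $x<1$, we use the elementary bound $\mathbb P(\Lambda\le x)\le x$. Then
$$\mathbb E(\log\tau-\log\Lambda)_+=\int_0^\tau\mathbb P(\Lambda<x)\frac{dx}x\le C_L,$$
which gives the bound on $\mathrm{KL}(\rho\|q)=\mathbb E\log\Lambda$. Similarly,
$$1-\mathrm{TV}(\rho,q)=\mathbb E\min(1,1/\Lambda)=\int_1^\infty\mathbb P(\Lambda<x)\frac{dx}{x^2}\le\frac{C_L}{\sqrt\tau}.\qquad∎$$

**Proof of Proposition 4.1.** Let $D_\phi$ be the optimal distortion per coordinate for $\phi$. Applying (F3) in both directions gives $D_\phi/L\le D\le D_\phi$. By Proposition B.4, $\delta/L\le D\le C\delta$.

For large enough $C_0$, the condition on $K$ thus implies $K\ge2$ and $D\le1/(16L)$. By (1), $v\ge d/(2L)$, so $\tau^2\ge d\delta/(2L^2)$. Proposition B.5 concludes the proof. ∎

#### B.3.2 The matching upper bound

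**Proof of Proposition 4.2.** The case $K=1$ is immediate, with $h=1$. For $K\ge2$, the lower bounds follow from Propositions B.4 and B.5 and the nonnegativity of KL and TV. It remains to find $h$ with loss at most $\log(2+\tau)+C$.

If $D\ge\frac12$, take $h^2=D$. Then $q_h^{\rm V}\ge p_kg_k$ on $\mathcal Y_k$, so the loss is at most $\mathbb EW\le\log\sigma+C$. This suffices, because $\sigma^2\le1+2\tau^2$.

If $D<\frac12$, set
$$\varepsilon=\frac1{2+\tau},\qquad \eta=\frac{\varepsilon D}{1-\varepsilon},\qquad \frac1{h^2}=\frac{1-\varepsilon}D+\varepsilon.$$
Let $\tilde g_k$ be the density of $\mathcal N((1+\eta)z_k,DI)$, and put $\tilde W_k=\log(\phi/(p_k\tilde g_k))$. Completing the square shows that $\tilde g_k^{1-\varepsilon}\phi^\varepsilon$ is proportional to $\mathcal N(z_k,h^2I)$. Therefore, on $\mathcal Y_k$,
$$\log\frac\phi{q_h^{\rm V}}=(1-\varepsilon)\tilde W_k+\log N_k,\qquad N_k=\int_{\mathcal Y_k}\tilde g_k\,e^{\varepsilon\tilde W_k}.$$

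Since $\int_{\mathcal Y_k}\tilde g_ke^{\tilde W_k}=1$, the region $\{\tilde W_k>\log\sigma\}$ contributes at most $\sigma^{\varepsilon-1}$ to $N_k$.

Under $\tilde g_k$, the variable $\tilde W_k$ is $\frac\kappa2|G|^2$ plus an affine function of $G$. By (2), it gives each unit interval probability at most $C/\sqrt d\le C/\sigma$. The remaining region thus contributes at most $\frac C\sigma\sum_{j\ge0}\sigma^\varepsilon e^{-\varepsilon j}$. Altogether, $N_k\le C\sigma^{\varepsilon-1}/\varepsilon$.

Finally, (F1) gives
$$\mathbb E\tilde W_J(Y)=\mathbb EW+\frac{\eta^2v}{2D}\le\mathbb EW+\frac12\le\log\sigma+C.$$
The terms in $\log\sigma$ cancel, and the loss is at most $\log(1/\varepsilon)+C$. ∎

#### B.3.3 The untruncated estimator

**Proof of Proposition 4.3.** Here $q^{\rm K}_h=\sum_kp_kg_k$. Keeping only the winning term bounds the loss by $\mathbb EW\le\log\sigma+C$. We may therefore assume that $\sigma$ exceeds a large universal constant. Below, $o(1)$ tends to zero as $\sigma\to\infty$, uniformly in all other parameters.

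*Step 1: $W$ concentrates at $\log\sigma$.* Since $\phi=p_kg_ke^{W_k}$, for every real $t$,
$$\mathbb P(W\le t,\ J=k)\le p_k\int g_k\,e^{W_k}\mathbf 1_{W_k\le t}.\tag{7}$$
In particular, $\mathbb P(W\le t)\le e^t$, and so $\mathbb EW_-\le1$.

Under $g_k$, the variable $W_k$ is a constant plus $\frac\kappa2|G|^2-\sqrt D\langle z_k,G\rangle$. If $|z_k|^2\ge v/2$, then (2) applies with $\Sigma^2\ge v/2$. The right side of (7) is then at most $Cp_ke^t/\sigma$. By Proposition B.1, the other cells have total mass at most $16/v$.

Integrating these bounds over $t\le\log\sigma$ gives $\mathbb E(\log\sigma-W)_+\le C$. With $\mathbb EW\le\log\sigma+C$, we conclude that
$$\mathbb E|W-\log\sigma|\le C.\tag{8}$$

*Step 2: adding a random amount of noise.* Let $S$ be uniform on $[D/\sigma,2D/\sigma]$ and independent of $(Y,G)$. Write
$$a_s=\sqrt{1-s},\qquad D_s=D+s\kappa,\qquad Y'=a_SY+\sqrt S\,G.$$
Let $P$ be the law of $(J,S,Y,Y')$. Under $P$, the vector $Y'$ has density $\phi$.

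If $Y$ had density $g_k$, then given $S=s$, the vector $Y'$ would have density $g_{k,s}=\mathcal N(a_sz_k,D_sI)$. The conditional law of $Y$ given $Y'=y$ would be that of
$$B_{k,s}(y,\xi)=\frac{sz_k+a_sDy}{D_s}+\sqrt{\frac{Ds}{D_s}}\;\xi.$$
Define a second law $Q$ as follows. Draw $J\sim p$, then $Y'\sim g_J$, then an independent $S$ as above, and set $Y=B_{J,S}(Y',\xi)$. Under $Q$, the vector $Y'$ has density $q_h^{\rm K}$. By Bayes' formula,
$$\mathrm{KL}(P\|Q)=\mathbb EW+\mathbb E\log\frac{g_{J,S}(Y')}{g_J(Y')}.$$

Given $S=s$, (F1) yields
$$\mathbb E|Y'-a_sz|^2=dD_s,\qquad \mathbb E|Y'-z|^2=dD_s+(1-a_s)^2v.$$
The conditional mean of the logarithm above is therefore
$$\frac d2\Big(\frac{s\kappa}D-\log\Big(1+\frac{s\kappa}D\Big)\Big)+\frac{(1-a_s)^2v}{2D}\le\frac{3s^2v}{4D^2}\le3.$$
Hence $\mathrm{KL}(P\|Q)\le\log\sigma+C$.

Now define
$$N(k,y)=\mathbb E_{S,\xi}\exp\big(-|W_k(B_{k,S}(y,\xi))-\log\sigma|\big)\le1.$$
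Apply the chain rule to $\mathrm{KL}(P\|Q)$, conditioning on $(J,Y')$. The marginal term is at least $\mathrm{KL}(\phi\|q_h^{\rm K})$, by data processing. By (F6), the conditional term is at least $-\mathbb E|W-\log\sigma|-\mathbb E\log N(J,Y')$. With (8), this gives
$$\mathrm{KL}(\phi\|q_h^{\rm K})\le\log\sigma+C+\mathbb E\log N(J,Y').\tag{9}$$

*Step 3: typical pairs.* Call $(k,y)$ typical if $w=\kappa y-z_k$ satisfies
$$0.9Dv\le|w|^2\le2Dv,\qquad \langle w,y\rangle\ge-0.1v,\qquad |y|^2\le2d.$$
We show that, under $P$, the pair $(J,Y')$ is typical with probability at least $1-C/\sigma$.

The variable $X=|u|^2/(2D)-|Y|^2/2$ has mean zero. By (4), $X=W-A+\log(Kp_J)$. Since $\mathbb E[1/(Kp_J)]=1$, we get $\mathbb E|X|=2\mathbb EX_-\le2A+4$. Expanding the square shows that
$$|\kappa Y-z|^2=D|z|^2+2D\kappa X.$$
With Proposition B.1, this gives $\mathbb E\big||\kappa Y-z|^2-Dv\big|\le CD\sigma$. Moreover, $\kappa^2\,\mathbb E|Y'-Y|^2\le4Dv/\sigma$. By Markov's inequality, the first condition fails with probability at most $C/\sigma$.

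For the second condition, write
$$\langle\kappa Y'-z,Y'\rangle=(\kappa|Y'|^2-v)-a_S(\langle z,Y\rangle-v)+(1-a_S)v-\sqrt S\langle z,G\rangle.$$
Each term has $L^2$ norm at most $C\sigma$, so this condition fails with probability at most $C/\sigma^2$. The third fails with probability at most $2/d$.

*Step 4: $N(k,y)\le C/\sigma$ for typical pairs.* Fix a typical pair. Except with probability $C/\sigma$, the vector $\xi$ satisfies
$$|\xi|^2\le1.1d,\qquad |\langle w,\xi\rangle|\le\sigma^{1/4}|w|,\qquad |\langle y,\xi\rangle|\le\sigma^{1/4}|y|.$$
Fix such a $\xi$, and put $w_s=a_s\kappa y-z_k$. By (4), $W_k(y_0)$ equals $|\kappa y_0-z_k|^2/(2D\kappa)$ plus a constant. So, up to a constant, $2W_k(B_{k,s}(y,\xi))$ equals
$$\underbrace{\frac{D|w_s|^2}{\kappa D_s^2}}_{\Psi_1(s)}+\underbrace{\beta_s\langle w_s,\xi\rangle}_{\Psi_2(s)}+\underbrace{\frac{\kappa s|\xi|^2}{D_s}}_{\Psi_3(s)},\qquad \beta_s=\frac{2\sqrt{Ds}}{D_s^{3/2}}.$$

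For $s\in[D/\sigma,2D/\sigma]$, both $a_s$ and $D_s/D$ are $1+o(1)$. We also have
$$|w_s-w|\le3D,\qquad |\langle w_s-w,y\rangle|\le\frac{4v}\sigma,\qquad \beta_s\le\frac2D,\qquad |\beta_s'|\le\frac{4\sqrt\sigma}{D^{3/2}}.$$
The conditions on $\xi$ give $|\langle w_s,\xi\rangle|\le C\sigma^{5/4}\sqrt D$ and $\kappa|\langle y,\xi\rangle|\le C\sigma^{5/4}$. Differentiating in $s$, we find
$$\Psi_1'=-\frac{2D|w_s|^2}{D_s^3}-\frac{D\langle w_s,y\rangle}{a_sD_s^2}\le(-1.7+o(1))\frac vD,$$
$$|\Psi_2'|=\Big|\beta_s'\langle w_s,\xi\rangle-\frac{\beta_s\kappa\langle y,\xi\rangle}{2a_s}\Big|\le\frac{C\sigma^{7/4}}D=o(1)\frac vD,$$
$$\Psi_3'=\frac{\kappa D|\xi|^2}{D_s^2}\le1.1\,\frac vD.$$
Thus $s\mapsto W_k(B_{k,s}(y,\xi))$ has derivative at most $-v/(4D)$. Changing variables in the integral over $s$, and adding the excluded values of $\xi$, we obtain
$$N(k,y)\le\frac\sigma D\cdot\frac{4D}v\int_{\mathbb R}e^{-|t|}\,dt+\frac C\sigma\le\frac C\sigma.$$

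Since $N\le1$ everywhere, Steps 3 and 4 give
$$\mathbb E\log N(J,Y')\le(1-C/\sigma)\log(C/\sigma)\le-\log\sigma+C.$$
Substituting into (9) completes the proof. ∎

#### B.3.4 Restriction to a cube

**Proof of Proposition 4.4.** Fix $d,K$, and let $R_n\to\infty$. The conditioned densities $\rho_n$ converge to $\phi$ pointwise and in $W_2$. Take any optimal hypotheses for each $\rho_n$. By (F1), along a subsequence they converge to distinct optimal hypotheses for $\phi$. The scores and distortions also converge, to positive limits.

On the cube, the log-ratio of $\rho_n$ to its Kernel-WTA estimate is bounded in absolute value by a fixed multiple of $1+|y|^2$. Also, $\rho_n\le2\phi$ for large $n$. By dominated convergence, the Kernel-WTA losses converge to the loss bounded in Proposition 4.3.

For $y$ in the $k$-th cell of the $n$-th configuration, let $q_n^*(y)$ be the average of $\rho_n$ over the part of that cell lying on the sphere through $y$ centered at the hypothesis. This is a cell-radial density, and it gives $(J,|u|)$ the same law as $\rho_n$ does. Hence every cell-radial $q$ on the cube satisfies
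$$\mathrm{KL}(\rho_n\|q)=\mathrm{KL}(\rho_n\|q_n^*)+\mathrm{KL}(q_n^*\|q)\ge\mathrm{KL}(\rho_n\|q_n^*).$$
By dominated convergence on spheres, $q_n^*$ converges almost everywhere to the corresponding cell-radial density $q^*$ for $\phi$. Fatou's lemma, applied to $\rho_n\log(\rho_n/q_n^*)-\rho_n+q_n^*\ge0$, and Proposition 4.2 give
$$\liminf_n\mathrm{KL}(\rho_n\|q_n^*)\ge\mathrm{KL}(\phi\|q^*)\ge\tfrac12\log(1+T)-C.$$
After increasing $C$ by one, neither conclusion can fail along a sequence $R_n\to\infty$. This proves the existence of $R_0$. ∎
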